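# On the Necessity of Convolution in Neural Networks Whose Output Is Equivariant to a Compact Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Trivedi characterized group convolutional networks as the networks in which every layer is equivariant to a prescribed action of a compact group. We show that for networks with a continuum of neurons it is enough to look at the output. Consider a ReLU network of any depth whose hidden layers are indexed by compact manifolds, with analytic kernels that satisfy explicit nondegeneracy conditions. We prove that if its output is equivariant, then the group acts on every hidden manifold and, after rescaling the neurons, every layer is a group convolution. The result extends to leaky ReLU, GELU, SiLU and softplus. The proof reconstructs the network from the singularities of its input–output map.

## 1 Introduction

The standard way to make a neural network respect a symmetry is to build it from group convolutions. Kondor and Trivedi (2018) justified this practice with a converse: if the neurons of each layer are indexed by a homogeneous space of a compact group $G$, and the activations of each layer are equivariant, then each layer is a convolution. Cohen et al. (2019) and Aronsson (2022) extended the analysis to feature fields on homogeneous spaces.

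These results assume that the hidden layers already carry the symmetry. A learning problem asks only that the *output* be equivariant. This leaves open whether a network on the sphere, for instance, could be exactly equivariant to rotations while its hidden layers have no symmetry at all.

We rule this out for nondegenerate networks. Informally, our theorem is the following.

**Theorem 1 (informal).** *The output of a nondegenerate continuous ReLU network is equivariant to a compact group $G$ if and only if, up to rescaling of its neurons, the network is $G$-convolutional. The action of $G$ on the hidden layers is part of the conclusion.*

The main difficulty is that integrating over a continuum of neurons smooths away the kink of each individual ReLU. We show that a weaker singularity survives, at inputs where a patch of active neurons appears or changes its topology, and that it reveals the weights of the neuron at which this happens. Sections 3–5 develop the theory and Section 6 gives examples. The longer proofs are in the Appendix.

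The closest earlier work is by Shahverdi et al. (2026), who build on Agrawal and Ostrowski (2022) and Marchetti et al. (2024). They prove that output equivariance implies layerwise equivariance *provided that* the parameters are identifiable, and the last step of our proof is their argument. They leave identifiability of deep ReLU networks open, and the networks to which they apply their theorem have finitely many neurons. A connected group cannot permute finitely many neurons nontrivially (see also Pacini et al., 2024). We prove the identifiability that is needed to obtain convolution on continuous homogeneous spaces.

## 2 Notation

Functions are real valued unless they appear in a Fourier integral. "Smooth" means $C^\infty$ and "analytic" means real analytic. We write $\theta$ for the Heaviside function, $t_+=\max(t,0)$, and $\delta_x$ for the point mass at $x$. On a manifold with a measure, integrable functions are identified with distributions. A group acts on functions by $(\mathbb T_gf)(x)=f(g^{-1}x)$.

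## 3 Equivariance in continuous networks

Unless stated otherwise, the nonlinearity is $\sigma(t)=\max(t,\alpha t)$ for a fixed $0\le\alpha<1$. The case $\alpha=0$ is the ReLU.

**Definition 1.** A **continuous network** of depth $L\ge2$ has the following index sets:

- a compact metric space $\mathcal X_0$ with a finite measure $\mu_0$;
- for each hidden layer $1\le\ell<L$, a compact analytic manifold $\mathcal X_\ell$ without boundary, of dimension $n_\ell\ge1$, with a measure $\mu_\ell$ of positive analytic density;
- an output index set $\mathcal X_L$.

On an input $f=f_0\in L^2(\mathcal X_0)$ it computes
$$u_\ell=\phi_\ell f_{\ell-1}+b_\ell,\qquad f_\ell=\sigma(u_\ell),\qquad (\phi_\ell h)(x)=\int k_\ell(x,y)h(y)\,d\mu_{\ell-1}(y),$$
and outputs $F(f)=u_L$. The kernels and biases are jointly analytic in their hidden variables. For $k_1$ this means that $x\mapsto k_1(x,\cdot)$ is an analytic map into $L^2(\mathcal X_0)$.

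We call $k_\ell(x,\cdot)$ the **row** of neuron $x$. The connected components of the hidden index sets are the **channels**.

### 3.1 Output equivariance

Let a compact group $G$ act on $\mathcal X_L$, and continuously on $\mathcal X_0$ preserving $\mu_0$. No action on the hidden layers is given.

**Definition 2.** The network is **output equivariant** on a set $O$ of inputs if $F(\mathbb T_gf)=\mathbb T_gF(f)$ for all $g\in G$ and $f\in O$.

Invariant networks are the case where $\mathcal X_L$ is a point.

### 3.2 Nondegeneracy

Some condition is needed to pass from the output to the layers. For example, two identical channels with opposite outgoing weights can be added to any network without changing its output, whatever their incoming weights.

A distribution on a hidden layer is **tame** if it is a finite sum of point-supported distributions and terms
$$c\,\theta(v),\qquad c\,\delta(v),\qquad c\,\delta'(v).$$
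Here $c$ and $v$ are analytic, $v$ is not identically zero on any channel, and in the last two types $0$ is a regular value of $v$. A tame distribution with no terms $c\,\theta(v)$ is **thin**. The transpose of $\phi_\ell$ acts on distributions by $(\phi_\ell^*\nu)(y)=\langle\nu,k_\ell(\cdot,y)\rangle$.

An input is **mixed** if the preactivations $u_\ell$ take both signs on every channel. Mixed inputs form an open set $U$. A **critical zero** of an input is a hidden neuron $x$ with $u_\ell(x)=0$ and $du_\ell(x)=0$. It is **Morse** if the Hessian of $u_\ell$ at $x$ is invertible.

**Definition 3.** A network is **nondegenerate** if each hidden layer $\ell$ satisfies the following.

- **(N1)** Every tame $\nu$ with $\phi_\ell^*\nu=0$ is a smooth function.
- **(N2)** $\phi_{\ell+1}\mathbf 1_S\,\phi_\ell\ne0$ for every nonempty union $S$ of channels of $\mathcal X_\ell$.
- **(N3)** Each channel contains a critical zero of some mixed input, called its **witness**. If $G$ is disconnected, we also require all $G$-translates of the witness to be mixed.

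Condition (N1) limits the linear relations among the rows. It holds whenever $\phi_\ell$ has dense range in $C^\infty(\mathcal X_\ell)$, but it also permits the smooth relations that arise when a layer increases the number of channels. Condition (N2) says that no set of channels cancels out linearly. Condition (N3) describes a familiar event: as the input varies, a patch of activation appears, or two patches merge. Section 6.1 verifies the conditions for random convolutional networks.

### 3.3 Normalization

Two operations preserve both $F$ and nondegeneracy. We may multiply $u_\ell$ by a positive analytic function and divide the outgoing weights by it. We may also change the density of $\mu_\ell$ and compensate in the outgoing weights.

By (N1), applied to point masses and their derivatives, $x\mapsto k_\ell(x,\cdot)$ is a nowhere vanishing embedding of $\mathcal X_\ell$ in $L^2(\mathcal X_{\ell-1})$. For $\ell=1,\dots,L-1$ in turn, rescale the rows to unit norm, and then take $\mu_\ell$ to be the Riemannian volume induced by this embedding. We call the result **normalized**. The procedure makes no reference to $G$.

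## 4 Singularities of the input–output map

On $U$ the preactivations are $C^1$ functions of the input (Lemma 1). For a distribution $\nu$ on $\mathcal X_\ell$, write $J_\ell^*\nu$ for the gradient of $\langle\nu,u_\ell\rangle$ with respect to the input. Backpropagation gives
$$J_1^*\nu=\phi_1^*\nu,\qquad J_\ell^*\nu=J_{\ell-1}^*\big(\sigma'(u_{\ell-1})\,\phi_\ell^*\nu\big).\tag{1}$$

Call an input $f$ **singular** if some function $t\mapsto F(f+te)(z)$ is not smooth on any neighborhood of $0$. This property depends only on $F$. Call $f$ **simple** if it is mixed and has exactly one critical zero $x(f)$, which is Morse.

**Proposition 1.** *Assume (N1) and (N2). An input without critical zeros is not singular. If a channel $C\subseteq\mathcal X_\ell$ contains a critical zero of a mixed input, then arbitrarily near that input there is a $C^1$ hypersurface of simple, singular inputs $f$ with $x(f)\in C$. Its normal vector at $f$ is $J_\ell^*\delta_{x(f)}$.*

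In the first layer this normal vector is the row of $x(f)$. The neurons are thus recovered from the singular inputs much as a variety is recovered from its projective dual (Gelfand et al., 1994). Repeating the argument layer by layer determines the whole network.

**Proposition 2.** *Let $\mathcal N,\mathcal N'$ be normalized networks satisfying (N1) and (N2), with the same input and output spaces, depth and dimensions $n_\ell$. Let $O$ be an open set of inputs that are mixed for both. Suppose that each channel of either network contains a critical zero of some input in $O$.*

*If $F=F'$ on $O$, then there are measure preserving analytic diffeomorphisms $\tau_\ell\colon\mathcal X_\ell\to\mathcal X'_\ell$ of the hidden layers such that, with $\tau_0$ and $\tau_L$ the identity,*
$$k'_\ell(\tau_\ell x,\tau_{\ell-1}y)=k_\ell(x,y),\qquad b'_\ell(\tau_\ell x)=b_\ell(x)\qquad(1\le\ell\le L).$$

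## 5 Main result: output equivariance forces convolution

**Definition 4.** A network is a **$G$-CNN** if $G$ has continuous, measure preserving actions on its hidden index sets such that
$$k_\ell(gx,gy)=k_\ell(x,y),\qquad b_\ell(gx)=b_\ell(x)\qquad(g\in G,\ 1\le\ell\le L).\tag{2}$$

These layers are the generalized convolutions of Kondor and Trivedi. To see this, set $h_y(v)=h(vy)$ and $\chi_{x,y}(v)=k_\ell(x,v^{-1}y)$ for $v\in G$. By (2), $\chi_{x,y}$ is a function on the double quotient $G_y\backslash G/G_x$ of the two stabilizers. Invariance of $\mu_{\ell-1}$ gives
$$(\phi_\ell h)(gx)=\int (h_y*\chi_{x,y})(g)\,d\mu_{\ell-1}(y),\qquad (h_y*\chi)(g)=\int_G h_y(gv^{-1})\chi(v)\,dv,$$
where $dv$ is the Haar probability measure. The first integrand depends only on the orbit of $y$. So the layer consists of one convolution for each pair of orbits.

**Theorem 1.** *Let $G$ be a compact group and $\mathcal N$ a nondegenerate network, put in normalized form. The following are equivalent.*

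1. *$\mathcal N$ is output equivariant on some open set containing the witnesses.*
2. *$G$ acts on the hidden index sets in such a way that, for every input, $f_0\mapsto\mathbb T_gf_0$ results in $u_\ell\mapsto\mathbb T_gu_\ell$ in every layer.*
3. *$\mathcal N$ is a $G$-CNN.*

*The actions in statement 3 are unique.*

**Proof of Theorem 1 (forward direction).** By (2) and a change of variables, $\phi_\ell\mathbb T_g=\mathbb T_g\phi_\ell$ and $\mathbb T_gb_\ell=b_\ell$. Any pointwise nonlinearity commutes with $\mathbb T_g$. Induction on $\ell$ gives $3\Rightarrow2$, and taking $\ell=L$ gives $2\Rightarrow1$. ∎

The implication $1\Rightarrow3$ is proved in Appendix D. Smooth rectifiers behave like the ReLU on large inputs, and Appendix E uses this to transfer the result to them.

**Theorem 2.** *Let $\tilde\sigma(t)=t_++\psi(t)$, where $\psi$ is continuous, $\psi(t)=O(t^{-2})$ at infinity, and $\int\psi\neq0$. Let $\tilde{\mathcal N}$ be a network with nonlinearity $\tilde\sigma$. Suppose that the ReLU network with the same kernels and zero biases is nondegenerate. Then $\tilde{\mathcal N}$ is output equivariant on all inputs if and only if it is a $G$-CNN after a change of hidden measures that leaves each $\phi_\ell$ unchanged.*

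For softplus, GELU, SiLU and Mish, $\psi$ has constant sign and decays at least exponentially, so all four are covered.

## 6 Examples

### 6.1 Random convolutional networks

Let $G$ be a compact Lie group with a bi-invariant metric. Let each $\mathcal X_\ell$ be a finite disjoint union of homogeneous spaces of a common dimension, positive if $\ell<L$. Write $\mathcal E_{\ell,\omega}$ for the eigenspace of the Laplacian $-\Delta$ on $\mathcal X_\ell$ with eigenvalue $\omega^2$. Define
$$\phi_\ell=\sum_\omega e^{-\omega}A_{\ell,\omega},$$
where the $A_{\ell,\omega}$ are independent standard Gaussian elements of $\mathrm{Hom}_G(\mathcal E_{\ell-1,\omega},\mathcal E_{\ell,\omega})$ for the Hilbert–Schmidt norm. Take the biases to be zero, or independent Gaussian constants on each orbit.

**Proposition 3.** *Suppose that, for each hidden layer, all but finitely many of the irreducible representations occurring in $L^2(\mathcal X_\ell)$ occur in $L^2(\mathcal X_{\ell-1})$. Then almost surely the kernels are analytic and (N1) and (N2) hold. If in addition each hidden layer has an equivariant map $\mathcal X_\ell\to\mathcal X_{\ell-1}$, then (N3) holds with positive probability.*

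The depth and the numbers of channels are arbitrary.

### 6.2 Spherical CNNs

Proposition 3 applies to the two usual choices of index sets for $G=\mathrm{SO}(3)$ and $\mathcal X_0=S^2$. These are copies of $S^2$ (Esteves et al., 2018) and copies of $\mathrm{SO}(3)$ (Cohen et al., 2018).

Theorem 1 also restricts the alternatives. Suppose that a nondegenerate network on $S^2$ is output equivariant and that all its channels are surfaces. Then *every channel is a sphere or a projective plane*.

Indeed, assume inductively that $\mathcal X_{\ell-1}$ has finitely many orbits. The rows of the $G$-fixed neurons of $\mathcal X_\ell$ are linearly independent invariant functions, so there are finitely many of them. Each channel therefore contains a nontrivial orbit. On a surface such an orbit is $S^2$ or $\mathbb{RP}^2$, and it fills the channel. In particular, such a network cannot have a channel indexed by a torus.

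### 6.3 Networks with finitely many neurons

Reading weights from singularities goes back to Fefferman (1994). For ReLU networks of finite width it was developed by Rolnick and Kording (2020), Phuong and Lampert (2020) and Grillo and Montúfar (2026). There each neuron has its own piecewise linear surface of kinks. In Proposition 1, one curved hypersurface instead encodes a continuum of neurons.

At finite width, output equivariance need not give layerwise equivariance at the same size (Bökman and Kahl, 2023; Chen et al., 2026). A known obstruction is the identity $t_+-(-t)_+=t$. Condition (N2) excludes its continuous analogue.

## 7 Conclusions

For nondegenerate continuous networks, a symmetry of the output determines group actions on all hidden layers and forces every layer to be convolutional. This removes the two assumptions that Kondor and Trivedi make about hidden layers: that the actions are given, and that the activations respect them.

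The price is analyticity and nondegeneracy. Our results do not cover compactly supported or band-limited filters, or the pointwise skip terms of neural operators (Kovachki et al., 2023).

# Appendix

## A Background from analysis

**Analytic sets.** An analytic function on a connected manifold is zero if its Taylor series vanishes at one point. Hence a connected analytic submanifold of $\mathbb R^d$ lies in a given compact analytic submanifold as soon as a nonempty open part of it does. To see this, apply the first statement to local defining equations of the compact submanifold.

Let $v$ be analytic on a compact $n$-manifold and not identically zero on any component. Then $\mu\{|v|\le\epsilon\}=O(\epsilon^c)$ for some $c>0$. The zero set is a finite union of submanifolds, called strata, of dimension less than $n$, and the frontier of each lies in strata of lower dimension. These facts follow from Łojasiewicz's inequality and stratification (Bierstone and Milman, 1988).

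**Regular zeros.** Let $u(x,p)$ and $w(x,p)$ be smooth, and suppose that $u(\cdot,p)$ has no critical zeros on the support of $w$. Then $\int w\,\theta(u)\,dx$ is smooth in $p$, as one sees by using $u$ as a local coordinate. For the same reason, at a function $u$ without critical zeros, the distributions $\theta(u)$ and $\delta(u)$ are differentiable in $u$, with variations $\delta(u)\dot u$ and $\delta'(u)\dot u$.

**Morse points.** Near a Morse critical point, a smooth family of functions equals its critical value plus $Q(\xi)=\sum\pm\xi_i^2$, in coordinates depending smoothly on the parameter. If $\zeta$ is a cutoff equal to $1$ near $0\in\mathbb R^n$, then $|\int\zeta e^{i\lambda Q}d\xi|\sim(\pi/\lambda)^{n/2}$. We also use Borel's lemma: every formal power series in one variable, with coefficients smooth in further parameters, is the Taylor series of a smooth function. See Hörmander (1983, 1985).

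**Eigenfunctions.** On a compact analytic Riemannian manifold, the number of Laplace eigenvalues below $\omega^2$, with multiplicity, is $O(\omega^n)$. Eigenfunction coefficients of a distribution grow at most polynomially. They decay exponentially in $\omega$ exactly when the distribution is an analytic function (Seeley, 1969).

## B Proof of Proposition 1

Throughout, (N1) and (N2) hold.

**Lemma 1.** *For each hidden layer and each $r$, the map $f\mapsto u_\ell\in C^r(\mathcal X_\ell)$ is $C^1$ on $U$. So is each output $u_L(z)$, and (1) holds.*

**Proof.** Let $\epsilon=\|h\|_\infty$. Then
$$\|\sigma(u+h)-\sigma(u)-\sigma'(u)h\|_1\le\epsilon\,\mu\{|u|\le\epsilon\},\qquad\|\sigma'(u+h)-\sigma'(u)\|_1\le\mu\{|u|\le\epsilon\}.$$
On $U$ the zero sets of the hidden $u_\ell$ have measure zero. The kernels after the first layer map $L^1$ boundedly into $C^r$, or into $\mathbb R$ for an output. The claim follows by induction. ∎

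**Lemma 2.** *Let $f\in U$, let $c$ be analytic and $\eta$ thin. If $c\,\sigma'(u_\ell)+\eta$ is smooth, then $c=0$ and $\eta=0$.*

**Proof.** The smooth function equals $c$ on $\{u_\ell>0\}$ and $\alpha c$ on $\{u_\ell<0\}$, because $\eta$ has nowhere dense support. In each channel the closures of these two sets are nonempty and cover the channel, so they meet. At a common point the Taylor series of $(1-\alpha)c$ vanishes. Hence $c=0$. Then $\eta$ is smooth with nowhere dense support, so it is zero. ∎

**Lemma 3.** *Let $f\in U$ and $m<L$. Let $\nu$ be tame on $\mathcal X_m$, and let $\eta_j$ be thin on $\mathcal X_j$ for $1\le j<m$. If $J_m^*\nu+\sum_{j<m}J_j^*\eta_j=0$, then every $\eta_j$ is zero, $\phi_m^*\nu=0$, and $\nu$ is smooth. If $\nu$ is thin, it is zero.*

**Proof.** Put $\nu_m=\nu$ and $\nu_j=\eta_j+\sigma'(u_j)\phi_{j+1}^*\nu_{j+1}$. These distributions are tame, and the hypothesis reads $\phi_1^*\nu_1=0$. If $\phi_j^*\nu_j=0$, then $\nu_j$ is smooth by (N1). For $j<m$, Lemma 2 then gives $\eta_j=0$ and $\phi_{j+1}^*\nu_{j+1}=0$. Induct on $j$. ∎

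Taking point-supported distributions shows that the 2-jets of the preactivations at finitely many distinct hidden neurons depend submersively on $f\in U$. By the implicit function theorem, *any small change of these neurons and their jets is realized by a small change of the input*. We call this **jet control**.

A Morse critical zero in layer $\ell$ continues to a critical point $x(f)$ for nearby inputs. Its critical value $h(f)$ is $C^1$, and
$$\nabla h=J_\ell^*\delta_{x(f)}\ne0.\tag{3}$$
Near a simple input, compactness shows that the inputs in the hypersurface $\{h=0\}$ are simple and that the others have no critical zeros.

**Lemma 4.** *Every $C^1$ hypersurface $\Sigma\subset U$ contains an input that is simple or has no critical zeros.*

**Proof.** Fix $f\in\Sigma$. By compactness there is a finite dimensional space $P$ of inputs, not tangent to $\Sigma$, such that the 2-jet at each hidden neuron depends submersively on inputs in $f+P$ near $f$.

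The jets of non-Morse critical zeros form a finite union of manifolds of codimension at least $n_\ell+2$. The pairs (input, neuron) that realize them therefore form $C^1$ manifolds of dimension at most $\dim P-2$. Their projections cannot cover an open part of $\Sigma\cap(f+P)$, which has dimension $\dim P-1$.

So some input in $\Sigma$ has only Morse critical zeros, and hence finitely many. Let $h_1,\dots,h_r$ be their critical values. A nearby input with two critical zeros lies in some $\{h_i=h_j=0\}$ with $i\neq j$. By (3) and Lemma 3, these sets are submanifolds of codimension two, so they do not cover an open part of $\Sigma$. ∎

For an output index $z$, define the **sensitivities**
$$a_{L-1}=k_L(z,\cdot),\qquad a_j=\phi_{j+1}^*\big(\sigma'(u_{j+1})\,a_{j+1}\big).$$
They are analytic on $\mathcal X_j$ and continuous in $f\in U$.

**Lemma 5.** *Arbitrarily near a simple input with critical zero in a channel $C\subseteq\mathcal X_\ell$, there is another such input $f$ with $a_\ell(x(f))\neq0$ for some $z$.*

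**Proof.** By (N2), no channel has identically zero outgoing weights. So we can choose channels $C=C_\ell,\dots,C_{L-1}$ in successive layers, and an index $z$, such that
$$k_L(z,y_{L-1})\prod_{j=\ell}^{L-2}k_{j+1}(y_{j+1},y_j)\tag{4}$$
is nonzero on a dense subset of $\prod C_j$. Let $y_\ell$ be the critical zero. For $j>\ell$, let $y_j\in C_j$ be a zero of $u_j$, which exists because the input is mixed. By jet control we may assume that (4) is nonzero.

Let $M_j$ be the manifold of nearby inputs with $du_\ell(y_\ell)=0$ and $u_i(y_i)=0$ for $\ell\le i\le j$. Suppose that $a_j(y_j)$ vanishes on $M_j$, where $j<L-1$. Its gradient has the form
$$\sum_{j<i<L}J_i^*\big(c_i\,\delta(u_i)\big),\qquad c_i\text{ analytic},\quad c_{j+1}=(1-\alpha)\,k_{j+1}(\cdot,y_j)\,a_{j+1}.$$
This gradient is normal to $M_j$, so it also equals $\sum_{i\le j}J_i^*\eta_i$ with point-supported $\eta_i$. Lemma 3 gives $c_{j+1}\delta(u_{j+1})=0$. Hence $a_{j+1}(y_{j+1})$ vanishes on $M_{j+1}$.

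If $a_\ell(y_\ell)$ vanished on all of $M_\ell$, induction would give $k_L(z,y_{L-1})=0$. This contradicts the nonvanishing of (4). ∎

The next lemma is a form of the classical expansion of integrals at a Morse point (Arnold et al., 1988).

**Lemma 6.** *There is a continuous function $s$, with $s(0)=0$ and not smooth on any neighborhood of $0$, that has the following property. For every smooth $w(\xi,p)$ supported in a fixed compact set of $\xi$,*
$$\int w(\xi,p)\,(r+Q(\xi))_+\,d\xi=A(r,p)+s(r)B(r,p),$$
*where $A,B$ are smooth and $B(0,p)=w(0,p)$.*

**Proof.** Let $s_m(r)=\int\zeta\,(r+Q)_+^m\,d\xi$. The distribution $s_1''$ has compact support and is smooth away from $0$. Its Fourier transform $\int\zeta e^{i\lambda Q}$ does not decay rapidly. So $s=s_1-s_1(0)$ is not smooth near $0$.

Write $w=w(0,p)\zeta+\sum\xi_iw_i$ with $w_i$ smooth and compactly supported. Integrate by parts using $(2m+2)\,\xi_i(r+Q)_+^m=\pm\partial_i(r+Q)_+^{m+1}$. After $M$ repetitions, the integral equals $\sum_{m\le M}c_m(p)s_m(r)$ plus a $C^M$ function. The $c_m$ are smooth, and $c_1=w(0,p)$.

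The same integration by parts gives
$$\Big(1+\frac{n}{2m+2}\Big)s_{m+1}=r\,s_m+\text{smooth}.$$
Thus $s_m=e_mr^{m-1}s+\text{smooth}$, with $e_m>0$ and $e_1=1$. In particular $r^Ms$ is $C^M$. Choose $B$ with Taylor series $\sum c_me_mr^{m-1}$ by Borel's lemma. Then the integral minus $sB$ is $C^M$ for every $M$. ∎

**Proof of Proposition 1.** The first assertion follows by applying the statement on regular zeros to each layer in turn.

For the second, use jet control to make the given critical zero Morse. Apply Lemma 4 to its hypersurface $\{h=0\}$, and then apply Lemma 5. By continuity we obtain an open piece $\Sigma$ of this hypersurface on which every input is simple and $a_\ell(x(f))\ne0$. Its normal is given by (3).

It remains to show that each $f\in\Sigma$ is singular. Take a line through $f$ transverse to $\Sigma$. The earlier layers have no critical zeros, so $u_\ell$ is jointly smooth in the neuron and the position on the line. We may therefore use the critical value $r=h$ as a smooth parameter on the line.

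Split the integral defining $u_{\ell+1}$ by a cutoff around $x(f)$, and write $\sigma(u)=\alpha u+(1-\alpha)u_+$. Morse coordinates and Lemma 6 give
$$u_{\ell+1}(y)=A(r,y)+s(r)B(r,y),\qquad B(0,y)=c\,k_{\ell+1}(y,x(f)),$$
with $A,B$ smooth and $c>0$. If $\ell+1=L$, we fix $y=z$.

Let $\Theta(r,q)$ be the output at $z$ when $u_{\ell+1}$ is replaced by $A(r,\cdot)+qB(r,\cdot)$. The later layers have no critical zeros, so $\Theta$ is smooth near $(0,0)$. Moreover $\partial_q\Theta(0,0)=c\,a_\ell(x(f))\ne0$. The true output is $\Theta(r,s(r))$. If it were smooth near $0$, the implicit function theorem would make $s$ smooth near $0$, contrary to Lemma 6. ∎

## C Proof of Proposition 2

We proceed through $\ell=1,\dots,L$. For $\ell\geq2$, the induction hypothesis is that after relabeling the neurons of $\mathcal N'$:

- the layers before $\ell-1$ coincide;
- layer $\ell-1$ has the same manifold and measure in both networks, with $k'_{\ell-1}(x,\cdot)=\varepsilon(x)k_{\ell-1}(x,\cdot)$ and $b'_{\ell-1}=\varepsilon b_{\ell-1}$.

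Here $\varepsilon=-1$ on a union of channels $S$, and $\varepsilon=1$ elsewhere.

**Step 1: removing the earlier layers.** We claim that if $J_\ell^*\nu=J_\ell'^*\nu'$ at an input in $O$, then
$$\phi_\ell^*\nu=\phi_\ell'^*\nu',\qquad\text{and, if }\ell\ge2,\quad\phi_{\ell-1}^*(\mathbf 1_S\,\phi_\ell^*\nu)=0.\tag{5}$$
For $\ell=1$ this is immediate. Otherwise put $c=\phi_\ell^*\nu$ and $c'=\phi_\ell'^*\nu'$. Almost everywhere, $\varepsilon\sigma'(\varepsilon u_{\ell-1})=\sigma'(u_{\ell-1})-(1+\alpha)\mathbf 1_S$. So (1) gives
$$J_{\ell-1}^*\big(\sigma'(u_{\ell-1})(c-c')+(1+\alpha)\mathbf 1_Sc'\big)=0.$$
By Lemma 3, the argument is smooth and is annihilated by $\phi^*_{\ell-1}$. Lemma 2 gives $c=c'$, and (5) follows.

In Steps 2–4 we assume $\ell<L$.

**Step 2: matching critical zeros.** Fix a channel $C\subseteq\mathcal X_\ell$ and take $\Sigma\subset O$ from Proposition 1. Its inputs are singular, so each also has a critical zero in $\mathcal N'$. By Lemma 4 we can shrink $\Sigma$ so that all its inputs are simple for $\mathcal N'$, with critical zero $x'(f)$ in a fixed layer $m$. The two networks have the same critical zeros before layer $\ell$, so $m\ge\ell$.

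Comparing the two expressions (3) for the normal of $\Sigma$ gives
$$J_\ell^*\delta_{x(f)}=\kappa(f)\,J_m'^*\delta_{x'(f)},\qquad\kappa(f)\ne0.$$
By (1), the right side is $J_\ell'^*\nu_f$. Here $\nu_f=\kappa(f)\delta_{x'(f)}$ if $m=\ell$, and $\nu_f=\sigma'(u'_\ell)c_f$ with $c_f$ analytic if $m>\ell$. Step 1 yields
$$k_\ell(x(f),\cdot)=\phi_\ell'^*\nu_f.\tag{6}$$

**Step 3: the layers are the same.** Suppose that $m>\ell$. Fix $\bar f\in\Sigma$ and $x=x(\bar f)$. The nearby inputs with $u_\ell(x)=0$ and $du_\ell(x)=0$ form a submanifold $M\subset\Sigma$, of codimension $n_\ell+1$ in the input space.

For $f\in M$, equation (6) gives $\phi_\ell'^*(\nu_f-\nu_{\bar f})=0$. By (N1), $\nu_f$ and $\nu_{\bar f}$ have the same singular support.

Since $k_\ell(x,\cdot)\ne0$, the function $c_{\bar f}$ is not identically zero on some channel. Let $Z$ be the zero set of $u_\ell'$ in that channel at the input $\bar f$. All of $Z$ lies in the singular support of $\nu_{\bar f}$, because $u'_\ell$ changes sign across it and $c_{\bar f}$ has nonzero Taylor series at every point of the channel. The singular support of $\nu_f$ lies in the zero set of $u'_\ell$ at $f$. Hence $u'_\ell(p)=0$ for all $p\in Z$ and all $f\in M$.

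The set $Z$ contains at least $n_\ell+1$ points $p_i$. Indeed, it is infinite if $n_\ell\ge2$, and a function that changes sign on a circle has at least two zeros. The vectors $J_\ell'^*\delta_{p_i}$ and $J_m'^*\delta_{x'(\bar f)}$ are all normal to $M$, and they are independent by Lemma 3. This gives $n_\ell+2$ independent normals, a contradiction. So $m=\ell$.

**Step 4: matching the whole layer.** The rows have unit norm, so (6) now says
$$k_\ell(x(f),\cdot)=\kappa(f)\,k'_\ell(x'(f),\cdot),\qquad\kappa(f)=\pm1.\tag{7}$$
By jet control, the points $x(f)$ cover a nonempty open subset of $C$.

If $\ell\ge2$, then (5) gives $\phi_{\ell-1}^*(\mathbf 1_Sk_\ell(x,\cdot))=0$ on this subset, and hence on $C$ by analyticity. As $C$ was arbitrary, $\phi_\ell\mathbf 1_S\phi_{\ell-1}=0$. So $S=\emptyset$ by (N2).

The activations entering layer $\ell$ are therefore the same in both networks. Since $u_\ell(x(f))=u'_\ell(x'(f))=0$, equation (7) also gives $b_\ell(x(f))=\kappa(f)b'_\ell(x'(f))$.

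By (N1), the map $(x,\pm)\mapsto\pm k_\ell(x,\cdot)$ embeds $\mathcal X_\ell\times\{\pm1\}$ in $L^2(\mathcal X_{\ell-1})$, and similarly for $\mathcal N'$. By compactness, both maps remain embeddings after a common finite dimensional linear projection. To find one, first choose coordinates that make them immersions, and then add coordinates that separate the pairs away from the diagonal.

By (7), an open part of each component of the first projected image lies in the second. By Appendix A, the whole first image lies in the second. Exchanging the networks shows that the images are equal. We obtain an analytic diffeomorphism $\tau_\ell$ and a locally constant sign $\varepsilon$. The identities
$$k'_\ell(\tau_\ell x,\cdot)=\varepsilon(x)k_\ell(x,\cdot),\qquad b'_\ell(\tau_\ell x)=\varepsilon(x)b_\ell(x)$$
hold at the points $x(f)$, and hence everywhere by analyticity. So $\tau_\ell$ is an isometry of the induced metrics and preserves the normalized measures. This is the induction hypothesis for $\ell+1$.

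**Step 5: the output layer.** For $\ell=L$, the equality $F=F'$ gives $J_L^*\delta_z=J_L'^*\delta_z$ for every $z$. By (5), $k_L=k_L'$ and $\phi_L\mathbf 1_S\phi_{L-1}=0$. Hence $S=\emptyset$, and then $b_L=b'_L$. ∎

## D Proof of Theorem 1 (reverse direction)

Output equivariance on an open set implies it on all translates of that set. So we may assume that it holds on a $G$-invariant open set $O$ containing the witnesses.

For $g\in G$, define $\mathcal N^g$ by replacing $k_1(x,y)$, $k_L(z,y)$ and $b_L(z)$ with $k_1(x,gy)$, $k_L(gz,y)$ and $b_L(gz)$. This network is normalized and satisfies (N1) and (N2). Its hidden preactivations at $f$ are those of $\mathcal N$ at $\mathbb T_gf$. Its output is $\mathbb T_g^{-1}F(\mathbb T_gf)$, which equals $F(f)$ on $O$.

Suppose that $\mathbb T_gf$ and $\mathbb T_g^{-1}f$ are mixed for each witness $f$. Then $O\cap U\cap\mathbb T_g^{-1}U$ contains the witnesses $f$ of $\mathcal N$ and the witnesses $\mathbb T_g^{-1}f$ of $\mathcal N^g$. Proposition 2 provides measure preserving diffeomorphisms $\tau_\ell$, and setting $gx=\tau_\ell x$ gives (2) for this $g$.

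If $G$ is disconnected, the supposition holds for every $g$ by (N3). If $G$ is connected, it holds near the identity, because $U$ is open and there are finitely many witnesses. The elements that admit diffeomorphisms satisfying (2) form a subgroup, and a neighborhood of the identity generates $G$. So in both cases every $g$ admits them.

Finally, (2) says that the row of $gx$ is $\mathbb T_g$ applied to the row of $x$. The row map is a topological embedding. By induction on $\ell$, the point $gx$ is therefore uniquely determined, obeys the group law, and is continuous in $(g,x)$. ∎

## E Proof of Theorem 2

The forward direction is as in Theorem 1. For the converse, let $\mathcal N$ be the ReLU network in the statement. The symbols $u_\ell$, $a_\ell$ and $J_\ell$ refer to $\mathcal N$. Let $V$ be its open set of mixed inputs without critical zeros.

**Lemma 7.** *Let $c$ be analytic on $\mathcal X_\ell$. If $c\,a_\ell\,\delta(u_\ell)=0$ for all $f\in V$ and all $z$, then $c=0$.*

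**Proof.** Suppose that $c\not\equiv0$ on a channel. Appendix B provides a simple input with critical zero $x$ in that channel and $a_\ell(x)\ne0$. Choose $y$ near $x$ with $c(y)\ne0$. By jet control, $y$ is a noncritical zero for a nearby input, and $a_\ell(y)\neq0$ by continuity. A noncritical zero persists under small perturbations, so we may also move the input off $\{h=0\}$, into $V$. There $c\,a_\ell\,\delta(u_\ell)\ne0$. ∎

**The kernels.** Normalize $\mathcal N$, and let $\rho_\ell>0$ be the factors by which its neurons are multiplied. Apply the same operations to $\tilde{\mathcal N}$. Its output $\tilde F$ is unchanged if neuron $x$ now uses the nonlinearity
$$t\mapsto t_++\rho_\ell(x)\,\psi\big(t/\rho_\ell(x)\big).$$
Write $b_\ell$ for the rescaled biases. Replacing $(b,\rho)$ by $(\epsilon b,\epsilon\rho)$ gives the network that computes $\epsilon\tilde F(f/\epsilon)$. As $\epsilon\to0$, its output tends to that of $\mathcal N$, and its hidden preactivations $u_\ell^\epsilon$ tend to $u_\ell$ in $C^1$. So $\mathcal N$ is output equivariant, and by Theorem 1 the kernels satisfy (2).

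It follows that $(b\circ g,\rho\circ g)$, with the same kernels, computes $\mathbb T_g^{-1}\tilde F\mathbb T_g=\tilde F$. Put
$$\beta_\ell=b_\ell\circ g-b_\ell,\qquad\gamma_\ell=(\rho_\ell^2\circ g-\rho_\ell^2)\textstyle\int\psi.$$
It suffices to show that these vanish. Then the $\rho_\ell$ are invariant, so undoing the rescaling preserves (2).

For $f\in V$, using $u_\ell^\epsilon$ as a coordinate near its zeros and applying dominated convergence gives
$$\epsilon^{-2}\cdot\epsilon\rho_\ell\,\psi\big(u_\ell^\epsilon/(\epsilon\rho_\ell)\big)\longrightarrow\rho_\ell^2\,\delta(u_\ell)\textstyle\int\psi\tag{8}$$
weakly, as measures of bounded mass. The same holds for the network with parameters $(b\circ g,\rho\circ g)$.

**The biases.** Subtract the preactivations of the two $\epsilon$-scaled networks and divide by $\epsilon$. By (8) and dominated convergence, the quotients converge, uniformly on hidden layers, to
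$$p_1=\beta_1,\qquad p_{\ell+1}=\phi_{\ell+1}(\theta(u_\ell)p_\ell)+\beta_{\ell+1}.$$
The outputs agree, so $p_L=0$ on $V$. The gradient of $p_L(z)$ is $\sum_{\ell<L}J_\ell^*(a_\ell p_\ell\delta(u_\ell))$, so Lemma 3 gives $a_\ell p_\ell\delta(u_\ell)=0$. At the first hidden layer with $\beta_\ell\ne0$ we would have $p_\ell=\beta_\ell$, contrary to Lemma 7. So the hidden $\beta_\ell$ vanish, and $\beta_L=p_L=0$.

**The scales.** Now divide the differences by $\epsilon^2$. They converge to
$$q_1=0,\qquad q_{\ell+1}=\phi_{\ell+1}\big(\theta(u_\ell)q_\ell+\gamma_\ell\delta(u_\ell)\big),$$
and $q_L=0$ on $V$. Taking the gradient and applying Lemma 3 gives $a_\ell q_\ell\delta(u_\ell)+a_\ell\gamma_\ell\delta'(u_\ell)=0$. Multiplying by $u_\ell$ leaves $a_\ell\gamma_\ell\delta(u_\ell)=0$. By Lemma 7, $\gamma_\ell=0$. ∎

## F Proof of Proposition 3

Almost surely $\|A_{\ell,\omega}\|$ is bounded by a fixed power of $\omega$ for all large $\omega$. So the kernels are analytic by Seeley's theorem.

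### F.1 Condition (N1)

Fix a hidden layer and drop its index. Let $P_\omega$ be the projection onto $\mathcal E_\omega$. We show that a nonsmooth tame distribution occupies many frequencies, and that there are too few tame distributions for one of them to be annihilated at all of these.

**Lemma 8.** *Let $\nu$ be tame and not smooth. There is an $r$ such that, for all large $N$, at least $\sqrt N/6$ values $\omega\in[N/4,2N]$ satisfy $\|P_\omega\nu\|\ge N^{-r}$.*

**Proof.** Stratify the union of the zero sets and points occurring in $\nu$. Choose a point of the singular support that lies on a stratum of the largest possible dimension. Near it, the singular support lies in that stratum, and hence in a smooth hypersurface. Let $t$ be the signed distance to this hypersurface.

If the stratum has dimension $n-1$, the sum of the terms $c\,\theta(v)$ is locally smooth up to either side of it. If the dimension is lower, that sum has no jump in any derivative across the strata of dimension $n-1$. It is then a single analytic function on each channel, since lower strata do not disconnect a channel. In both cases $\nu$ is locally a function smooth up to either side of $\{t=0\}$, plus a distribution supported on $\{t=0\}$.

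Integrating against a suitable cutoff in the other coordinates leaves a nonsmooth distribution in $t$. It is a piecewise smooth function plus a finite combination of derivatives of $\delta_0$. Its localized Fourier transform is asymptotic to a nonzero multiple of an integer power of the frequency. So for some cutoff $\zeta$ and some $q$, the functions $\varphi_\lambda=\zeta e^{i\lambda t}$ satisfy
$$|\langle\nu,\varphi_\lambda\rangle|\ge\lambda^{-q}\qquad\text{for all large }\lambda.$$

Since $|\nabla t|=1$, we have $\|(\Delta+\lambda^2)^m\varphi_\lambda\|=O(\lambda^m)$. Hence $\|P_\omega\varphi_\lambda\|=O(|\omega-\lambda|^{-m})$ for every $m$. The frequencies with $|\omega-\lambda|>\sqrt\lambda$ therefore contribute less than any negative power of $\lambda$ to the pairing. So $\|P_\omega\nu\|$ exceeds a fixed negative power of $\lambda$ for some $\omega$ within $\sqrt\lambda$ of $\lambda$. Now let $\lambda$ run through $[N/2,N]$ in steps of $3\sqrt N$. ∎

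**Covering numbers.** For an integer $R$, let $\mathcal T_R$ consist of the tame distributions with at most $R$ terms whose data satisfy:

- $\|P_\omega c\|,\|P_\omega v\|\le Re^{-\omega/R}$ for all $\omega$, and $\mu\{|v|\le\epsilon\}\le R\epsilon^{1/R}$ for all $\epsilon>0$;
- $|v|+|\nabla v|\ge1/R$ in the terms with $\delta(v)$ or $\delta'(v)$;
- the point-supported terms have order and coefficients at most $R$ in a fixed finite atlas.

Every tame distribution lies in some $\mathcal T_R$. With the vector field $\xi=\nabla v/(v^2+|\nabla v|^2)$, we have $\delta(v)=\xi\theta(v)$ and $\delta'(v)=\xi^2\theta(v)$. Consequently, in the norm dual to $C^{R+2}$, an element of $\mathcal T_R$ depends Hölder continuously on its points, its coefficients and its functions $c,v\in C^3$.

Truncate the expansions of $c$ and $v$ at frequency $O(\log(1/\epsilon))$ and round all the data. This shows that $\mathcal T_R$ has an $\epsilon$-net of size $\exp O(\log^{n+1}(1/\epsilon))$.

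**One frequency.** Let $D=\sum_{\omega\le2N}\dim\mathcal E_\omega$, which is polynomially bounded in $N$. Fix a nonzero $\eta\in\mathcal E_\omega$, where $\omega\in[N/4,2N]$ and $N$ is large. Its projection on some irreducible summand has norm at least $\|\eta\|/\sqrt D$. By hypothesis, that summand embeds isometrically and equivariantly in the corresponding eigenspace of the preceding layer. The embedding has Hilbert–Schmidt norm at most $\sqrt D$.

Some fixed coordinate of $A_\omega^*\eta$ is therefore Gaussian with standard deviation at least $\|\eta\|/D$. Hence
$$\Pr\big(\|A_\omega^*\eta\|\le\|\eta\|/(2D)\big)\le\tfrac12.\tag{9}$$

**Union bound.** Fix $R$ and $r$. Take a net of $\mathcal T_R$ whose accuracy is a sufficiently high power of $1/N$. Assume the polynomial bound on $\|A_\omega\|$ for $\omega\le2N$, which almost surely holds for all large $N$.

Suppose that $\nu\in\mathcal T_R$ satisfies the conclusion of Lemma 8 at $N$, and that $\phi^*\nu=0$. Then $A_\omega^*P_\omega\nu=0$ for every $\omega$. The nearest net point $\tilde\nu$ thus satisfies

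- $\|A_\omega^*P_\omega\tilde\nu\|\le N^{-r}/(4D)$ for all $\omega\le2N$;
- $\|P_\omega\tilde\nu\|\ge N^{-r}/2$ for at least $\sqrt N/6$ values $\omega\in[N/4,2N]$.

By (9) and independence, the probability that some net point has both properties is at most
$$2^{-\sqrt N/6}\exp O(\log^{n+1}N).$$
This is summable in $N$. The Borel–Cantelli lemma and a countable union over $R$ and $r$ prove (N1).

### F.2 Condition (N2)

The number $\langle1,\phi_{\ell+1}\mathbf 1_S\phi_\ell1\rangle$ is a polynomial in $A_{\ell,0}$ and $A_{\ell+1,0}$. It is positive when both kernels are positive constants. So it is almost surely nonzero, for each of the finitely many sets $S$.

### F.3 Condition (N3)

Let $\pi_\ell\colon\mathcal X_\ell\to\mathcal X_{\ell-1}$ be the equivariant maps. Their composite $\pi$ maps each channel onto a component of $\mathcal X_0$.

Choose a small closed ball in each component of $\mathcal X_0$, and let $K$ be their union. Take continuous functions $w_0,w_1\ge0$, supported outside $K$ and in the interior of $K$ respectively, each attaining the value $1$ in every component. Consider the inputs $f^t=w_0+tw_1$ for $0\le t\le1$.

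First use zero biases and the equivariant maps $\phi_\ell h=h\circ\pi_\ell-\kappa\int h$, with $\kappa>0$ small. Then $u_\ell=f^t\circ\pi+O(\kappa)$. In particular all the integrals $\int f_{\ell-1}$ are positive, so by induction $u_\ell<0$ wherever $f^t\circ\pi=0$. On each channel, therefore:

1. for all $t$, $u_\ell$ is positive over the peak of $w_0$ and negative over $\partial K$;
2. at $t=0$, $u_\ell$ is negative over $K$;
3. at $t=1$, $u_\ell$ is positive over the peak of $w_1$.

These are strict inequalities on compact sets. They persist when the maps are smoothed by a short time heat operator and then truncated at a high frequency. They also persist under further small changes of the biases, and of the maps in the $C^0\to C^0$ norm. The random network falls in such a neighborhood with positive probability.

When it does, the maximum of $u_\ell$ on the part of a channel over $K$ passes through zero at some $t$. By item 1, this maximum is attained at an interior point, which is a critical zero, and $f^t$ is mixed. The translates of $f^t$ are mixed because the network is a $G$-CNN. ∎
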